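# A multirate CQ method with order-optimal evaluation counts for convex inequalities and demicontractive fixed point problems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite consistent systems of convex inequalities, with Hölder continuous or bounded subgradients, and of fixed point equations for demicontractive mappings. The evaluations of each function and mapping are counted separately; auxiliary projections are not counted. We introduce a CQ (Haugazeau-type) method in which every function has its own evaluation schedule. For inequalities alone, the method converges strongly and needs no smoothness constants. It satisfies each inequality at the rate that is optimal for that function by itself, with constants independent of the number of functions. When demicontractive mappings are present, we determine the worst-case number of evaluations of every member of the system up to an absolute constant. The lower bounds hold in infinite dimension for small tolerances, and cover randomized methods. We also prove that, in infinite dimension, no deterministic gradient method with prescribed coefficients has an error bound that tends to zero uniformly in the number of functions. Split feasibility and optimal control problems are treated as applications.

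**Keywords** Convex feasibility · Demicontractive mapping · CQ method · Gradient sliding · Oracle complexity

**Mathematics Subject Classification** 47H09 · 47J25 · 90C25 · 90C60

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $u\in C$ is a starting point. We write $P_K$ for the metric projection onto $K$ and $F(T)$ for the fixed point set of $T$.

**Definition 1.1**

(i) A mapping $T:C\to H$ is *$\psi$-demicontractive*, where $\psi\in[0,1)$, if $F(T)\ne\emptyset$ and
$$\|Tx-p\|^2\le\|x-p\|^2+\psi\|x-Tx\|^2\qquad\forall x\in C,\ p\in F(T).$$

(ii) $I-T$ is *demiclosed at $0$* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $x=Tx$.

(iii) Let $M>0$ and $\nu\in[0,1]$. A function $g:C\to\mathbb R$, given with a subgradient selection $g'$, belongs to $\mathcal F(M,\nu)$ if
$$0\le g(y)-g(x)-\langle g'(x),y-x\rangle\le M\|y-x\|^{1+\nu}\qquad\forall x,y\in C.\tag{1.1}$$
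An *evaluation* of $g$ at $x$ returns $g(x)$ and $g'(x)$.

Convex functions with $L$-Lipschitz gradient belong to $\mathcal F(L/2,1)$. Those with subgradients bounded by $G$ belong to $\mathcal F(2G,0)$.

Let $g_i\in\mathcal F(M_i,\nu_i)$ for $1\le i\le m$, and put $\mathbf g=(g_1,\dots,g_m)$. Let $T_j$ be $\psi_j$-demicontractive for $1\le j\le J$, where $J=0$ is allowed. Let $W\subset\mathbb R^m$ be a known closed convex set with $W-\mathbb R^m_+\subset W$. We consider the problem
$$\text{find } x\in\Theta:=\{x\in C:\mathbf g(x)\in W\}\cap\bigcap_{j=1}^JF(T_j).\tag{1.2}$$
The choice $W=-\mathbb R_+^m$ gives the inequalities $g_i(x)\le0$, and a half-space $W$ gives a bound on $\sum_i g_i$.

Extending a theorem of Cai and Shehu [3], Okeke, Izuchukwu and Mewomo treated one minimization problem together with one mapping.

**Theorem 1.2** [17] *Let $g$ be convex with $L$-Lipschitz gradient, let $f$ be a contraction on $C$, and let $T:C\to C$ be $\psi$-demicontractive with $I-T$ demiclosed at $0$. Suppose that some minimizer of $g$ over $C$ is fixed by $T$. Put $T_\kappa=\kappa I+(1-\kappa)T$ with $\kappa\in[\psi,1)$, and*
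$$\begin{cases}w_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\\ y_n=P_C(w_n-\lambda_n\nabla g(w_n)),\\ x_{n+1}=y_n+\beta_nt_n(T_\kappa y_n-y_n).\end{cases}\tag{1.3}$$
*Assume that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and that $\beta_n$, $t_n$ and $L\lambda_n/2$ stay in a compact subset of $(0,1)$. Then $\{x_n\}$ converges strongly to a common solution.*

**Remark 1.3** A stated aim of [17] is to avoid CQ methods [1, 8], which project the starting point onto an intersection of auxiliary sets at every step. Whether this saves work depends on how often the data must be evaluated. In optimal control, for example, one evaluation requires solving a state equation and an adjoint equation. Two questions arise. How many evaluations of each member of (1.2) are necessary? Can schemes like (1.3), whose coefficients are fixed in advance, attain these numbers?

For one function and a solution within distance $R$, the optimal error after $N$ evaluations has order $MR^{1+\nu}N^{-(1+3\nu)/2}$; see [7, 15, 16]. Lan [10] attained it without knowledge of $M$ and $\nu$ by accelerating the level methods of [14]; see also [5]. Those methods evaluate all the functions in a problem equally often.

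Separate counts are the subject of gradient sliding, developed for sums of two terms by Lan [11] and by Lan and Ouyang [12, 13]. The closest result we know for many terms is that of Kovalev and Borodich [9, Corollary 1]. For a sum of $m$ convex functions with $L_i$-Lipschitz gradients, they reach the error $m\epsilon R^2$ with $6^m\max\{\sqrt{L_i/\epsilon},1\}$ evaluations of the $i$th gradient.

We answer both questions of Remark 1.3.

1. When $J=0$, the functions do not slow one another down. Given any budgets $N_1,\dots,N_m$, a CQ method finds a single point at which each $g_i$ has the optimal error order for its own budget (Theorem 3.2). For smooth inequalities the bound is
$$g_i(x)\le 2L_iR^2/N_i^2\qquad(1\le i\le m).$$
For the minimization of sums with $R$ known, the factor $6^m$ is replaced by an absolute constant (Corollary 3.3).

2. When $J\ge1$, the cost of $g_i$ depends on the rest of the system only through the smallest tolerance imposed on a mapping (Theorem 3.4). In infinite dimension and for small tolerances, every individual count is optimal up to an absolute constant (Theorem 3.5).

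3. In infinite dimension, for every $N$ there is an $m$ for which all deterministic gradient methods with prescribed coefficients fail. With $N$ evaluations of each of $m$ quadratic functions and $L_i=R=1$, their worst-case error exceeds $1/8$ (Theorem 3.7). On the same problems the CQ method has error at most $2/N^2$.

## 2 Preliminaries

For $s\in H$ put
$$\rho(s)=\|s-u\|^2,\qquad Q(s)=\{y\in H:\langle y-s,u-s\rangle\le0\}.$$
We measure the residual of $T_j$ by $\|D_jx\|$, where $D_j=\frac{1-\psi_j}{2}(I-T_j)$. The first lemma follows by expanding squares and from the characterization of projections.

**Lemma 2.1**

(i) *If $y\in Q(s)$, then $\|y-s\|^2\le\rho(y)-\rho(s)$.*

(ii) *If $K$ is nonempty, closed and convex, then $K\subset Q(P_Ku)$.*

(iii) *The demicontractive inequality for $T_j$ is equivalent to $\langle D_jx,x-p\rangle\ge\|D_jx\|^2$ for all $x\in C$ and $p\in F(T_j)$.*

By (iii), $F(T_j)$ is the intersection of $C$ with a family of closed half-spaces. By (1.1), each $g_i$ is convex, continuous and weakly lower semicontinuous. Hence $\Theta$ is closed and convex.

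**Lemma 2.2** *Suppose that $\Theta\neq\emptyset$ and that each $I-T_j$ is demiclosed at $0$. Let $x_k\in C$ satisfy $\|x_k-u\|\le\operatorname{dist}(u,\Theta)$, $D_jx_k\to0$ for all $j$, and $\mathbf g(x_k)-e_k\in W$ with $e_k\to0$. Then $x_k\to P_\Theta u$.*

*Proof* Let $x$ be a weak cluster point. It lies in $C$ and in every $F(T_j)$. Weak lower semicontinuity gives $\mathbf g(x)-(\theta,\dots,\theta)\in W$ for every $\theta>0$, so $x\in\Theta$. Since $\|x-u\|\le\operatorname{dist}(u,\Theta)$, we have $x=p:=P_\Theta u$. Thus $x_k\rightharpoonup p$, and $\rho(x_k)\le\rho(p)$ gives $\|x_k-p\|^2\le2\langle x_k-p,u-p\rangle\to0$. □

**Lemma 2.3** *The following classical facts hold.*

(i) (Moreau) *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz, and let $b>0$. Then $\operatorname{env}_b\varphi(x)=\min_y\{\varphi(y)+\|y-x\|^2/(2b)\}$ is convex and $G$-Lipschitz, has $1/b$-Lipschitz gradient, and lies between $\varphi-bG^2/2$ and $\varphi$. The minimum is attained within distance $bG$ of $x$.*

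(ii) (Bernstein) *A trigonometric polynomial $P$ of degree at most $n$ satisfies $\|P'\|_\infty\le n\|P\|_\infty$.*

(iii) (Ramsey) *Given $c$ and $k$, there is an $m$ such that every colouring of the pairs from $\{1,\dots,m\}$ with $c$ colours is constant on the pairs from some set of size $k$.*

The next lemma is the usual estimate for accelerated methods (compare [10]). We state it for a path that may change between evaluations.

**Lemma 2.4** *Let $g\in\mathcal F(M,\nu)$ and $t_k=ck^\gamma$, with $c>0$ and $\gamma\ge2$. Let $t_n\le t<t_{n+1}$ with $n\ge1$, and let $z:[0,t)\to C$ be a step function. For each $k\ge1$ with $t_{k-1}<t$, let $s_k\in C$, and let $\ell_k$ be the linearization of $g$ at*
$$q_k=\frac1{t_k}\Big(\int_0^{t_{k-1}}z(\tau)\,d\tau+(t_k-t_{k-1})s_k\Big).$$
*Suppose that $\|z(\tau)-s_k\|\le\Delta_k$ on $I_k=[t_{k-1},\min\{t_k,t\})$ and that $\sum_k\Delta_k^2\le r^2$. Then $x=\frac1t\int_0^tz$ satisfies*
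$$g(x)\le\frac1t\sum_k\int_{I_k}\ell_k(z(\tau))\,d\tau+M(\gamma r)^{1+\nu}n^{-(1+3\nu)/2}.$$

*Proof* Let $a_k=t_k-t_{k-1}$, so that $a_k/t_k\le\gamma/k$. Let $v_k$ be the mean of $z$ on $I_k$. With $y_0\in C$ arbitrary, define $y_k\in C$ by $t_ky_k=t_{k-1}y_{k-1}+a_kv_k$. Then $y_k-q_k=(a_k/t_k)(v_k-s_k)$. Since $\ell_k$ is affine and $\ell_k\le g$ on $C$, (1.1) gives
$$t_kg(y_k)\le t_{k-1}g(y_{k-1})+a_k\ell_k(v_k)+M\gamma^{1+\nu}t_kk^{-1-\nu}\Delta_k^{1+\nu}.$$
The sequence $t_kk^{-1-\nu}$ is nondecreasing, and Hölder's inequality gives $\sum_{l\le k}\Delta_l^{1+\nu}\le k^{(1-\nu)/2}r^{1+\nu}$. Summing, we obtain
$$t_kg(y_k)\le\sum_{l\le k}a_l\ell_l(v_l)+t_kM(\gamma r)^{1+\nu}k^{-(1+3\nu)/2}.\tag{2.1}$$

If $t=t_n$, then $x=y_n$ and we are done. Otherwise write $t=(1-\theta)t_n+\theta t_{n+1}$. Then $|I_{n+1}|=\theta a_{n+1}$ and $tx=(1-\theta)t_ny_n+\theta t_{n+1}y_{n+1}$. Add (2.1) for $k=n$ and $k=n+1$ with weights $1-\theta$ and $\theta$, and use the convexity of $g$. □

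For lower bounds, a *method* is any measurable and possibly randomized rule that chooses queries, and finally an output, from the previous answers. Its *budget* for an oracle is a number of calls that it never exceeds.

An oracle $O$ on $\mathbb R^d$ returns a vector and possibly a scalar. Fix $\tau>0$. We say that $O$ has *speed* $h$ if there are oracles $O^k$, $k\ge0$, such that:

- $O^k(x)$ depends only on the first $k$ coordinates, and its vector part is supported on them;
- $O(x)=O^{k+h}(x)$ whenever $|x_l|\le\tau$ for all $l>k$.

A linear isometry $V:\mathbb R^d\to H$ transplants $O$ to $H$: evaluate at $V^*x$ and apply $V$ to the vector part. The next lemma is a version of the argument of Woodworth and Srebro [18]; see also [4].

**Lemma 2.5** *Let $\dim H=\infty$. Suppose that finitely many oracles $O$ on $\mathbb R^d$ have speeds $h_O$, and that a method has budgets $N_O$ with $\sum_O N_Oh_O<d$. Then, for some $V$, its output $x$ on the transplanted oracles satisfies $|(V^*x)_d|\le\tau$ with probability at least $3/4$.*

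*Proof* Let $v_1,\dots,v_d$ denote the columns of $V$. Consider a modified run with a counter $k$, initially $0$. When $O$ is queried, increase $k$ by $h_O$ and answer with the transplant of $O^k$.

The queries and output chosen while $k<l$ depend only on $v_1,\dots,v_{l-1}$ and the random seed, and their number is bounded. Along an orthonormal sequence orthogonal to $v_1,\dots,v_{l-1}$, the inner products with these points tend to $0$ for every seed, hence in probability. We can therefore choose $v_l$, inductively, so that all these inner products have modulus at most $\tau$ with probability at least $1-1/(4d)$.

With probability at least $3/4$ this holds for every $l$. On that event the modified answers are the true ones, by induction on the queries. The output is chosen with $k<d$, which proves the claim. □

## 3 Main Results

The method stores a point $z\in C$, initially $u$. For each $i$ it also stores an affine function $\ell_i$ and a checkpoint $s_i$. It uses two operations.

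- *Refresh $i$ at $q$:* set $\ell_i:=g_i(q)+\langle g_i'(q),\cdot-q\rangle$ and $s_i:=z$.
- *Project:* replace $z$ by $P_Ku$, where
$$K=\{y\in C:(\ell_1(y),\dots,\ell_m(y))\in W\}\cap Q(z)\cap\bigcap_iQ(s_i).\tag{3.1}$$

**Algorithm 3.1** Choose $c_i>0$ and $\gamma_i\ge2$, and put $t_{i,k}=c_ik^{\gamma_i}$ for $k\ge0$. Visit the points $\tau$ of the union of these grids in increasing order. At each $\tau$:

1. For every $i$ such that $\tau=t_{i,k-1}$ for some $k\ge1$, refresh $i$ at
$$\frac1{t_{i,k}}\Big(\int_0^\tau z(\tau')\,d\tau'+(t_{i,k}-\tau)z\Big).$$
2. Project, and let the step function $z(\cdot)$ equal the new $z$ from $\tau$ until the next grid point.

The approximation at time $t$ is $x(t)=\frac1t\int_0^tz(\tau)\,d\tau$.

All the integrals are finite sums. For $W=-\mathbb R^m_+$, each projection is onto the intersection of $C$ with at most $2m$ half-spaces.

**Theorem 3.2** *Let $J=0$, $\Theta\ne\emptyset$ and $R\ge\operatorname{dist}(u,\Theta)$. Put $n_i(t)=\max\{k:t_{i,k}\le t\}$. Then Algorithm 3.1 is well defined, and $x(t)$ requires at most $n_i(t)+1$ evaluations of $g_i$. For $t\ge\max_ic_i$,*
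$$\mathbf g(x(t))-e(t)\in W,\qquad e_i(t)=M_i(\gamma_iR)^{1+\nu_i}\,n_i(t)^{-(1+3\nu_i)/2}.\tag{3.2}$$
*Moreover, $x(t)\to P_\Theta u$ strongly as $t\to\infty$.*

*In particular, given positive integers $N_i$, take $\gamma_i=2$ and $c_i=N_i^{-2}$. Then $x(1)$ requires exactly $N_i$ evaluations of $g_i$, and*
$$e_i(1)=M_i(2R)^{1+\nu_i}N_i^{-(1+3\nu_i)/2}.\tag{3.3}$$

*Proof* Let $p\in\Theta$. Since $\ell_i(p)\le g_i(p)$, the point $p$ lies in the first set in (3.1). Initially $Q(z)=H$, and every checkpoint is a current or earlier value of $z$. Lemma 2.1(ii) and induction show that $p$ belongs to every $K$. So the projections exist, and
$$\|z-u\|\le\operatorname{dist}(u,\Theta)\tag{3.4}$$
throughout. Since $K\subset Q(z)$, the number $\rho(z)$ never decreases.

Fix $i$ and $t$. Let $s^1,\dots,s^N$ be the successive checkpoints of $i$ set before time $t$, and let $s^{N+1}$ be the last value of $z(\cdot)$ on $[0,t)$. During the $k$th interval of the $i$th grid, every $K$ is contained in $Q(s^k)$, however often the other indices are refreshed. Hence, for $\tau<t$ in that interval,
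$$\|z(\tau)-s^k\|^2\le\rho(z(\tau))-\rho(s^k)\le\rho(s^{k+1})-\rho(s^k).$$
The right-hand sides add up to the total increase of $\rho(z)$ during the run, which we call $r^2$. Let $\ell_i^\tau$ be the function $\ell_i$ in force at time $\tau$. Lemma 2.4 gives
$$g_i(x(t))\le\frac1t\int_0^t\ell_i^\tau(z(\tau))\,d\tau+M_i(\gamma_ir)^{1+\nu_i}n_i(t)^{-(1+3\nu_i)/2}.\tag{3.5}$$

The vector $(\ell_i^\tau(z(\tau)))_i$ lies in $W$ for every $\tau$, so its mean does too. Since $r\le R$, (3.2) follows. By (3.4) and convexity, $\|x(t)-u\|\le\operatorname{dist}(u,\Theta)$, and Lemma 2.2 gives strong convergence. □

The proof of (3.5) uses only the existence of the projections. So (3.5) remains valid when the run starts from another $z\in C$, or when further closed convex sets are intersected with $K$.

For tolerances $\varepsilon_i>0$ we now write
$$\eta_i=(\varepsilon_i/M_i)^{1/(1+\nu_i)},\qquad\kappa_i=\frac{2(1+\nu_i)}{1+3\nu_i}\in[1,2].$$
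A search over levels, as in [10, 14], handles an unknown optimal value.

**Corollary 3.3** *Suppose that $G=\sum_ig_i$ has a minimizer over $C$ within a known distance $R$ of $u$, and that the $M_i$ and $\nu_i$ are known. Then a point $x\in C$ with $G(x)-\min_CG\le\sum_i\varepsilon_i$ can be found with at most $1+84(R/\eta_i)^{\kappa_i}$ evaluations of each $g_i$.*

*Proof* Put $E=\sum_i\varepsilon_i$. We maintain $a\le\min_CG$ and a point $x$ with $G(x)\le a+wE$. After evaluating every $g_i$ at $u$, start with $x=u$, $a=G(u)-R\|\sum_ig_i'(u)\|$ and $w=(4/3)^k$ for a large enough integer $k\ge0$.

While $w>1$, put $\lambda=a+wE/2$ and $W=\{y:\sum_iy_i\le\lambda\}$. Compute $x(1)$ afresh as in Theorem 3.2, with
$$N_i=\big\lceil(4/w)^{\beta_i}(2R/\eta_i)^{\kappa_i}\big\rceil,\qquad\beta_i=2/(1+3\nu_i).$$
Abort the run if some $K$ is empty or $\rho(z)>R^2$. In that case $\lambda<\min_CG$ by (3.4), and we set $a:=\lambda$. Otherwise (3.5) gives $G(x(1))\le\lambda+wE/4$, and we set $x:=x(1)$. In both cases we may replace $w$ by $3w/4$.

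The first evaluation of each run is at $u$ and can be reused. So the number of further evaluations of $g_i$ is at most
$$4(R/\eta_i)^{\kappa_i}\sum_{l\ge1}\big(4(3/4)^l\big)^{\beta_i}.$$
The sum is convex in $\beta_i\in[1/2,2]$ and is less than $21$ at both endpoints. □

We now include the mappings, with tolerances $0<\delta_1\le\dots\le\delta_J$. Call $x\in C$ *accurate* if
$$\mathbf g(x)-(\varepsilon_1,\dots,\varepsilon_m)\in W\quad\text{and}\quad\|D_jx\|\le\delta_j\ \text{ for all }j.$$
Put $\delta=\delta_1$ if $J\ge1$ and $\delta=R$ if $J=0$, and define
$$\sigma_i=\max\{\eta_i,\delta\},\qquad N_i^*=\Big(\frac R{\sigma_i}\Big)^2\Big(\frac{\sigma_i}{\eta_i}\Big)^{\kappa_i}.\tag{3.6}$$

**Theorem 3.4** *Suppose that $\Theta\ne\emptyset$, $\operatorname{dist}(u,\Theta)\le R$, and all $\eta_i,\delta_j\le R$. There is a deterministic method that, given $R$, $M_i$, $\nu_i$ and $\psi_j$, finds an accurate point with at most*
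$$10N_i^*\ \text{ evaluations of each }g_i\qquad\text{and}\qquad5R^2/\delta_j^2\ \text{ evaluations of each }T_j.$$
*If each $I-T_j$ is also demiclosed at $0$, its outputs converge strongly to $P_\Theta u$ as all the tolerances tend to $0$.*

*Proof* For $J=0$, use (3.3) with $N_i=\lceil(2R/\eta_i)^{\kappa_i}\rceil\le5N_i^*$, together with Lemma 2.2.

Let $J\ge1$. Call $i$ *fine* if $\eta_i<\delta$, and *coarse* otherwise. For fine $i$ put $n_i=\lceil(\delta/\eta_i)^{\kappa_i}\rceil$. Add one more checkpoint $s_0$, and include $Q(s_0)$ in (3.1). Start with $z=u$, refresh every coarse index at $u$, and repeat the following round.

(a) Set $s_0:=z$. Refresh at $z$ every coarse $i$ with $\rho(z)-\rho(s_i)>\eta_i^2/2$.

(b) From the current $z$, run Algorithm 3.1 on a new time interval $[0,1)$, refreshing only the fine indices, on the grids $(k/n_i)^2$. Project at time $0$ even if there are no fine indices. Put $x=x(1)$.

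(c) If $\rho(z)-\rho(s_0)>\delta^2/4$, end the round.

(d) Evaluate $T_1x,T_2x,\dots$ until the first $j$ with $\|D_jx\|>\delta_j$. If there is none, return $x$. Otherwise project once, with $K$ further intersected with $\{y:\langle D_jx,x-y\rangle\ge\|D_jx\|^2\}$.

The point projected is always $u$. By Lemma 2.1(iii), the extra half-space in (d) contains $\Theta$. As before, $\rho(z)$ is nondecreasing and (3.4) holds.

*Accuracy.* Suppose that a round reaches (d). For fine $i$, (3.5) applies with $r\le\delta/2$, and its last term is at most
$$M_i\delta^{1+\nu_i}n_i^{-(1+3\nu_i)/2}\le M_i\eta_i^{1+\nu_i}=\varepsilon_i.$$
For coarse $i$, Lemma 2.1(i) gives $\|z(\tau)-s_i\|^2\le\eta_i^2/2+\delta^2/4\le\eta_i^2$ throughout (b). Hence $\|x-s_i\|\le\eta_i$. As $\ell_i$ is the linearization at $s_i$,
$$g_i(x)\le\ell_i(x)+\varepsilon_i=\int_0^1\ell_i(z(\tau))\,d\tau+\varepsilon_i.$$
Averaging in $W$ gives $\mathbf g(x)-(\varepsilon_i)_i\in W$. So a returned point is accurate.

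*Counts.* In (d) we have $\|x-s_0\|\le\delta/2$ by Lemma 2.1(i). If the test fails at $j$, the new point $z^+$ satisfies $\|z^+-x\|>\delta_j$ and lies in $Q(s_0)$. Therefore
$$\rho(z^+)-\rho(s_0)\ge\|z^+-s_0\|^2>\delta_j^2/4.$$
Thus every nonfinal round increases $\rho(z)$ by more than $\delta^2/4$, and there are at most $1+4R^2/\delta^2$ rounds.

A fine function is evaluated at most $(1+4R^2/\delta^2)n_i\le10N_i^*$ times. By the rule in (a), a coarse function is evaluated at most $1+2R^2/\eta_i^2\le3N_i^*$ times. If $T_j$ is evaluated in a nonfinal round, the test fails at an index at least $j$, so $\rho(z)$ increases by more than $\delta_j^2/4$. Hence $T_j$ is evaluated at most $1+4R^2/\delta_j^2$ times.

The last assertion follows from (3.4) and Lemma 2.2. □

None of these counts can be reduced by more than a constant factor, even if all the other budgets are enlarged. For $J=0$ this is the classical bound for one function, and the function below is built from blocks of the kind used in [7, 15].

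**Theorem 3.5** *Let $\dim H=\infty$, $C=H$, $W=-\mathbb R^m_+$, and all $\eta_i,\delta_j\le R/80$. Fix the constants $M_i,\nu_i,\psi_j$. Suppose that a method with finite budgets $N_i$ for $g_i$ and $N_j'$ for $T_j$ returns an accurate point with probability at least $1/2$ whenever $\operatorname{dist}(u,\Theta)\le R$. Then*
$$N_i\ge N_i^*/25600,\qquad N_j'\ge R^2/(18\delta_j^2)\qquad\text{for all }i,j.$$
*This holds even if only instances with $\min g_i=0$, $T_j$ Lipschitz and $I-T_j$ demiclosed at $0$ are admitted.*

*Proof* We may take $u=0$. We construct instances on $\mathbb R^d$ and transplant them by Lemma 2.5. Functions not mentioned are $0$ and mappings not mentioned are $I$. We identify the oracle for $T_j$ with that for $D_j$, so these trivial members have speed $0$.

*Step 1: a mapping.* Let $p\in\mathbb R^d$ have positive entries, and put $\chi(s)=\min\{1,\max\{0,4s-1\}\}$. Let $[s]_c$ be the projection of $s$ onto $[-c,c]$. Define
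$$(Dx)_l=\chi(x_{l-1}/p_{l-1})\,[x_l-p_l]_{\min\{p_{l-1},p_l\}/2},$$
with the convention $x_0=p_0=p_1$.

Each component equals $x_l-p_l$ times a number in $[0,1]$, so $\langle Dx,x-p\rangle\ge\|Dx\|^2$. By induction on $l$, the only zero of $D$ is $p$. The $l$th component is $1$-Lipschitz in $x_l$ and $2$-Lipschitz in $x_{l-1}$, so $D$ is $3$-Lipschitz.

For every isometry $V$, the mapping $T=I-\frac2{1-\psi}VDV^*$ is therefore Lipschitz and $\psi$-demicontractive. Since $V^*$ has finite rank, $I-T$ is demiclosed at $0$. If $\tau\le\min_lp_l/4$, then $D$ has speed $1$, with $D^k$ retaining the first $k$ components.

*Step 2: the bound on $N_j'$.* Take $d=\lfloor R^2/(9\delta_j^2)\rfloor$, $p_l=R/\sqrt d$ and $D_j=D$. If $|x_d|\le\tau$, the first $l$ with $x_l<p_l/2$ has $|(Dx)_l|=R/(2\sqrt d)>\delta_j$. Lemma 2.5 forces $N_j'\ge d\ge R^2/(18\delta_j^2)$.

*Step 3: a function.* Let $J\ge1$. Fix $i$ and omit it from the notation. Put
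$$r=\Big\lfloor\Big(\frac R{80\sigma}\Big)^2\Big\rfloor,\qquad n=\lfloor(\sigma/\eta)^\kappa\rfloor,\qquad a=\frac R{2\sqrt r}\ge40\sigma,\qquad b=\frac a{24n^{3/2}}.$$
Let $h=N_1'+1$ and $d=r(nh+1)$. For $1\le j\le r$ and $0\le l\le n$, the *node* $(j,l)$ is the coordinate numbered $(j-1)(nh+1)+lh+1$. Thus consecutive nodes of a block are $h$ apart, and $(j+1,0)$ immediately follows $(j,n)$.

Let $p$ equal $a$ at the nodes $(j,0)$ and $(j,n)$, $a/\sqrt n$ at the other nodes, and $R/(2\sqrt d)$ elsewhere. Then $\|p\|^2\le3ra^2+R^2/4=R^2$. Let $D_1$ be the mapping of Step 1 for this $p$, and put $\tau=\min\{b,\min_lp_l/4\}$.

Write $\xi_{j,l}=x_{(j,l)}/p_{(j,l)}$, and define
$$\lambda_{j,l}(x)=\frac a{\sqrt n}\Big(\xi_{j,0}-\xi_{j,l}-\frac l{4n}\Big),\qquad\varphi=\max_{j,l}\lambda_{j,l},\qquad g=\frac{Mb^\nu}3\operatorname{env}_b\varphi.$$
Since $\lambda_{j,0}=0$, we have $g\ge0=g(p)$. The function $\varphi$ is $\sqrt2$-Lipschitz. By Lemma 2.3(i), the linearization error of its envelope at distance $s$ is at most
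$$\min\{s^2/(2b),\,2\sqrt2\,s\}\le3b^{-\nu}s^{1+\nu}.$$
Hence $g\in\mathcal F(M,\nu)$.

We claim that $g$ has speed $h$. Let $\varphi_k$ be the maximum of $0$ and those $\lambda_{j,l}$ whose node is numbered at most $k$. Suppose that all coordinates of $x$ beyond $k$ have modulus at most $\tau$. On the ball of radius $2b$ about $x$, every node beyond $k$ satisfies $|\xi_{j,l}|\le3b\sqrt n/a=1/(8n)$.

If $l\ge1$ and $(j,l)$ lies beyond $k+h$, then $(j,l-1)$ lies beyond $k$, and so $\lambda_{j,l}\le\lambda_{j,l-1}$ on this ball. Iterating gives $\varphi=\varphi_{k+h}$ there. By Lemma 2.3(i), their envelopes agree near $x$. This proves the claim.

*Step 4: the bound on $N$.* If $\xi_{j,0}-\xi_{j,n}\ge3/8$ for some $j$, then $\varphi(x)\ge a/(8\sqrt n)=3nb$. Consequently
$$g(x)\ge\tfrac23Mnb^{1+\nu}\ge M(a/36)^{1+\nu}n^{-(1+3\nu)/2}>\varepsilon.\tag{3.7}$$

Let $x$ be accurate. Since $\|D_1x\|\le\delta\le a/40$, the first component of $D_1x$ gives $\xi_{1,0}\ge7/8$. Then (3.7) gives $\xi_{1,n}>1/2$. The factor $\chi$ at the node $(2,0)$ now equals $1$, so $\xi_{2,0}\ge7/8$. Continuing through the blocks, we obtain $x_d>a/2>\tau$.

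If $N<rn$, then $Nh+N_1'<rnh<d$, and Lemma 2.5 contradicts the success probability. Hence $N\ge rn\ge N^*/25600$.

If $J=0$, use the same function with $\sigma$ replaced by $R/80$ and $h=1$, so that $r=1$. Delete the coordinate $(1,0)$ and set $\xi_{1,0}\equiv1$. Now $d=n$ and the speed is $1$. By (3.7), accuracy again implies $x_d>\tau$. Thus $N\ge n\ge N^*/12800$. □

For the common solution problem of [17], and its version for finite families, we obtain the following.

**Corollary 3.6** *Suppose that some point within distance $R$ of $u$ minimizes every $g_i$ over $C$ and is fixed by every $T_j$. Let $R,M_i,\nu_i,\psi_j$ be known, and let all $\eta_i,\delta_j\le R/80$. Then a point with $g_i(x)-\min_Cg_i\le\varepsilon_i$ and $\|D_jx\|\le\delta_j$ for all $i,j$ can be found with $O(N_i^*)$ evaluations of $g_i$ and $O(R^2/\delta_j^2)$ evaluations of $T_j$. The constants are absolute. For $C=H$ of infinite dimension, each of these orders is optimal.*

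*Proof* Apply Corollary 3.3 to each $g_i$ separately, to obtain an attained value $\lambda_i\le\min_Cg_i+\varepsilon_i/2$. Then apply Theorem 3.4 with $W=\prod_i(-\infty,\lambda_i]$ and tolerances $\varepsilon_i/2$. The counts follow because $1\le(R/\eta_i)^{\kappa_i}\le N_i^*$, and halving $\varepsilon_i$ multiplies $N_i^*$ by at most $4$. Optimality follows from Theorem 3.5. □

We turn to the second question of Remark 1.3. A *method with prescribed coefficients* has the form
$$y_k=u_k+\sum_{l<k}\alpha_{kl}\nabla g_{i_l}(y_l),\qquad k=1,\dots,n+1,\tag{3.8}$$
and outputs $y_{n+1}$. The vectors $u_k\in H$, the real numbers $\alpha_{kl}$ and the word $i_1\cdots i_n$ are arbitrary, but are chosen before the functions are given. They may depend on $m$.

**Theorem 3.7** *Let $\dim H=\infty$. For every $N\ge1$ there is an $m$ with the following property. Given any method (3.8) in which each index occurs at most $N$ times, there are functions $g_i=\frac12\operatorname{dist}^2(\cdot,H_i)$, $1\le i\le m$, such that*
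$$\max_ig_i(y_{n+1})>1/8.$$
*Each $H_i$ is a closed hyperplane or $H$, and the $H_i$ have a common point at distance $1$ from $u$.*

*Proof* By appending unused evaluations, assume that each index occurs exactly $N$ times. Put $q=200N^2$ and $r=100N^3$. Colour each pair $i<j$ by the order in which the occurrences of $i$ and $j$ interleave. There are at most $4^N$ colours. For $m$ large enough, Lemma 2.3(iii) gives a set $S$ of $q^r$ indices whose pairs all have the same colour. Put $g_i=0$ for $i\notin S$.

Choose orthonormal vectors $e_1,e_2$ orthogonal to all $u_k-u$. Let $E$ be their span and $p=u-e_1$. For $\theta\in\mathbb R^S$ define
$$w(t)=-e_1\sin t+e_2\cos t,\qquad g_i(x)=\tfrac12\langle w(\theta_i),x-p\rangle^2\quad(i\in S).$$
Let $A(t)$ be the orthogonal projection of $E$ onto $\mathbb Rw(t)$. Since $P_E(u_k-p)=e_1$, induction in (3.8) shows that $X(\theta)=P_E(y_{n+1}-p)$ equals $e_1$ plus a fixed linear combination of the vectors
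$$A(\theta_{i_{l_s}})\cdots A(\theta_{i_{l_1}})e_1,\qquad s\ge1,\quad l_1<\dots<l_s,\quad i_{l_1},\dots,i_{l_s}\in S.\tag{3.9}$$
Put $\Phi(\theta)=\langle e_1,X(\theta)\rangle$. Since $A(0)e_1=0$, we have $\Phi(0)=1$.

*Step 1: a degree bound.* Let $I$ be an interval of the ordered set $S$. For $j\in S\setminus I$, the number of occurrences of $j$ before the $k$th occurrence of $i$ is the same for all $i\in I$. So no letter of $S\setminus I$ separates the $k$th occurrences of two letters of $I$. In any product (3.9), the factors indexed by $I$ therefore form at most $N$ runs.

Adding $t$ to all $\theta_i$ with $i\in I$ conjugates each run by the rotation through $t$. It follows that
$$t\mapsto\Phi(\theta+t\mathbf 1_I)\ \text{ is a trigonometric polynomial of degree at most }2N.\tag{3.10}$$

*Step 2: a uniform bound.* Suppose that the conclusion fails. Then $|\langle w(\theta_i),X(\theta)\rangle|\le1/2$ for all $\theta$ and all $i\in S$. Fix distinct $i,j\in S$. The identity
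$$w(\theta_i)\cos\theta_j-w(\theta_j)\cos\theta_i=e_1\sin(\theta_j-\theta_i)$$
gives $|\Phi(\theta)\sin(\theta_j-\theta_i)|\le1$. As a function of $\theta_i$, this product has degree at most $2N+1$ and vanishes on $\theta_j+\pi\mathbb Z$. By Bernstein's inequality its modulus is at most
$$(2N+1)\operatorname{dist}(\theta_j-\theta_i,\pi\mathbb Z)\le(2N+1)\tfrac\pi2|\sin(\theta_j-\theta_i)|.$$
Thus $|\Phi|\le5N$ everywhere. Consequently the first and second derivatives of every polynomial (3.10) are bounded by $10N^2$ and $20N^3$.

*Step 3: rotating nested intervals.* Start with $\theta=0$ and $I_0=S$. Suppose that $l<r$ and that $I_l$ is an interval whose size is a positive multiple of $q^{r-l}$. Divide it into $q$ equal consecutive pieces.

For $0\le k\le q$, let $d_k$ be the derivative of $\Phi$ at the current $\theta$ in the direction of the indicator of the first $k$ pieces. These $q+1$ numbers lie in $[-10N^2,10N^2]$. Hence $|d_{k'}-d_k|\le20N^2/q$ for some $k<k'$.

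Let $I_{l+1}$ be the union of the pieces $k+1,\dots,k'$. Its size is a positive multiple of $q^{r-l-1}$. Add $t=\pi/(2r)$ to the angles in $I_{l+1}$. By Taylor's formula, $\Phi$ changes by at most $20N^2t/q+10N^3t^2$.

After $r$ steps the total change is at most
$$\frac{10\pi N^2}q+\frac{5\pi^2N^3}{2r}=\frac\pi{20}+\frac{\pi^2}{40}<\frac12.$$
So $\Phi(\theta)>1/2$. But for $i\in I_r$ we have $\theta_i=\pi/2$, and therefore $|\langle w(\theta_i),X(\theta)\rangle|=\Phi(\theta)$. This contradicts the assumption of Step 2. □

**Remark 3.8**

(i) Take $C=H$, $T=I$ and $f(x)=kx+v$ in (1.3). Every extension of that scheme which visits or averages the gradients according to a fixed plan has the form (3.8), with or without prescribed inertial terms. For the functions in Theorem 3.7, projections onto $H_i$, reflections and proximal steps all have the form $I-\lambda\nabla g_i$, so they are covered too.

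(ii) Theorem 3.7 shows that a deterministic gradient method must adapt its coefficients or its schedule to the data in order to have a bound uniform in $m$. It does not say that CQ steps are the only way to adapt. The value of $m$ in its proof is very large.

(iii) Theorem 3.5 concerns the worst-case budget of each member. Different members may attain their worst cases on different instances.

(iv) For smooth functions and $\varepsilon_i=\epsilon R^2$, Corollary 3.3 gives the error $m\epsilon R^2$ with at most $1+60\sqrt{L_i/\epsilon}$ evaluations of $g_i$. The method of [9] has the factor $6^m$, but it uses cheaper projections, needs no function values and also handles monotone operators.

(v) A monotone inclusion $0\in(A+B)x$, with $A$ inverse strongly monotone and $B$ maximal monotone, can be included in Theorem 3.4 through its nonexpansive forward–backward mapping. We do not claim that (3.6) is optimal when all the $T_j$ are known to be nonexpansive.

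## 4 Applications

### 4.1 Split feasibility problem

Let $B_i:H\to Y_i$ be nonzero bounded linear operators into Hilbert spaces, and let $S_i\subset Y_i$ be closed and convex. Consider the following version of the problem of Censor and Elfving [2]:
$$\text{find }x\in C\text{ such that }B_ix\in S_i,\quad1\le i\le m.\tag{4.1}$$

**Theorem 4.1** *Suppose that (4.1) has a solution within distance $R$ of $u$, and let $N_1,\dots,N_m$ be positive integers. Algorithm 3.1 finds $x\in C$ with*
$$\operatorname{dist}(B_ix,S_i)\le\frac{2\|B_i\|R}{N_i},\qquad1\le i\le m,$$
*using $N_i$ applications of each of $B_i$, $B_i^*$ and $P_{S_i}$. Neither $R$ nor the norms $\|B_i\|$ need be known.*

*Proof* The function $g_i(x)=\frac12\operatorname{dist}^2(B_ix,S_i)$ has gradient $B_i^*(I-P_{S_i})B_ix$ and belongs to $\mathcal F(\|B_i\|^2/2,1)$. Apply (3.3) with $W=-\mathbb R^m_+$. □

### 4.2 Optimal control problem

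Let $C\subset L_2([0,\alpha],\mathbb R^k)$ be a box of admissible controls. Suppose that one control $v\in C$ drives $m$ linear systems
$$\dot y_i(s)=A_i(s)y_i(s)+B_i(s)v(s),\qquad y_i(0)=y_i^0,$$
with continuous coefficient matrices. We require $\Phi_i(y_i(\alpha))\le0$ for all $i$, where $\Phi_i\in\mathcal F(M_i,\nu_i)$ on the $i$th state space. Assume that these requirements are consistent.

Write $y_i(\alpha)=G_iv+b_i$, with $G_i$ bounded, linear and nonzero. Then $g_i(v)=\Phi_i(G_iv+b_i)$ belongs to $\mathcal F(M_i\|G_i\|^{1+\nu_i},\nu_i)$. Evaluating it takes one state solve and one adjoint solve for the $i$th system only.

By Theorem 3.2, the controls $x(t)$ converge in $L_2$ to the feasible control nearest to $u$. The $i$th violation is $O(n_i(t)^{-(1+3\nu_i)/2})$, however often the other systems are solved. In particular, a nonsmooth requirement on one system does not lower the rate for a smooth requirement on another.

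## 5 Numerical example

The figures below come from closed formulas rather than from a computer experiment. The example shows the effect behind Theorem 3.7 for the cyclic order, where a moderate $m$ suffices. Slowly rotating subspaces are a known obstruction for cyclic projections; see, for instance, [6].

**Example 5.1** Let $C=H=\mathbb R^2$ and $u=(1,0)$, and let $m$ be even. Let $H_1,\dots,H_m$ be the lines through the origin with angles
$$\frac\pi m,\ \frac{2\pi}m,\ \dots,\ \frac\pi2,\ \dots,\ \frac\pi m,\ 0,$$
and put $g_i=\frac12\operatorname{dist}^2(\cdot,H_i)$. One sweep of unit gradient steps multiplies $u$ by $\cos^m(\pi/m)\ge1-\pi^2/(2m)$.

Use this sweep as the gradient step in (1.3), with $T=I$, $f\equiv u$ and $x_1=u$. After $N$ sweeps the iterate is $cu$ with $c\ge1-N\pi^2/(2m)$, for any weights $\alpha_n$. For $m=10^4$ and $N=100$, this gives $\max_ig_i>0.45$. With the same 100 evaluations of each function, Theorem 3.2 guarantees $\max_ig_i\le2\cdot10^{-4}$.

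## References

1. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
2. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
3. Cai, G., Shehu, Y.: An iterative algorithm for fixed point problem and convex minimization problem with applications. Fixed Point Theory Appl. **2015**, 7 (2015)
4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
5. Chen, Y., Lan, G., Ouyang, Y., Zhang, W.: Fast bundle-level methods for unconstrained and ball-constrained convex optimization. Comput. Optim. Appl. **73**, 159–199 (2019)
6. Evron, I., Moroshko, E., Ward, R., Srebro, N., Soudry, D.: How catastrophic can catastrophic forgetting be in linear regression? In: Conference on Learning Theory (2022)
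7. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)
8. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
9. Kovalev, D., Borodich, E.: On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601 (2024)
10. Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. **149**, 1–45 (2015)
11. Lan, G.: Gradient sliding for composite optimization. Math. Program. **159**, 201–235 (2016)
12. Lan, G., Ouyang, Y.: Accelerated gradient sliding for structured convex optimization. Comput. Optim. Appl. **82**, 361–394 (2022)
13. Lan, G., Ouyang, Y.: Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996 (2021)
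14. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)
15. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
16. Nesterov, Y.: Universal gradient methods for convex optimization problems. Math. Program. **152**, 381–404 (2015)
17. Okeke, C.C., Izuchukwu, C., Mewomo, O.T.: Strong convergence results for convex minimization and monotone variational inclusion problems in Hilbert space. Rend. Circ. Mat. Palermo (2) **69**, 675–693 (2020)
18. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
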